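# The Exact Amortization Rate of Robust Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data source serving $M$ learning problems can send $M$ coresets, or one coreset that is valid for all of them. We determine how small that one coreset can be when the problems are otherwise arbitrary. Suppose that each problem has subset coresets of size $s\epsilon^{-a}$ on every weighted dataset, and that the problems have joint total sensitivity at most $T\in[2,M]$ on the dataset at hand. For small $\epsilon$, the worst-case size of the best joint coreset is $s\epsilon^{-a}$ times
$$T^{a/2}M^{1-a/2}\ \ (a<2),\qquad T\ln^2(2+M/T)\ \ (a=2),\qquad T\ \ (a>2),$$
up to constants depending only on $a$. For costs in $[1,2]$ and $a<2$, unequal sizes combine in the $\ell_{2/(2-a)}$ norm, which is also optimal. The upper bounds use no continuity or dimension assumption.

## I. Introduction

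When data are collected at one place and models are trained at another, a coreset reduces the number of points to transmit. Its weights are usually calibrated to one cost function. A server with many learning problems may therefore need many coresets, and merging them does not generally give a coreset for any of the problems.

Lu et al. [1] proposed to amortize this overhead with a single *robust* coreset, and showed that sufficiently fine clustering centers serve all Lipschitz costs bounded below by one. That guarantee covers the whole Lipschitz class, so it does not improve when the server's actual problems have very small coresets of their own. This suggests a different question:

*If each of $M$ problems is known to have small coresets, how small a coreset serves all $M$ at once?*

One might expect that unrelated problems cannot share points. We show that they always can, provided that they roughly agree on which points may be expensive, and we find the exact rate of the saving.

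### A. Related Work

Simultaneous coresets are known for particular families, including clustering with varying exponents [2], ordered clustering [3] and constrained clustering [4]. These constructions use the structure that the objectives share.

Two general methods apply to unions of problems. The first is sensitivity sampling [5], [6] with a union bound. It requires a dimension bound for the costs, and its dependence on the error is $\epsilon^{-2}$ even when every problem allows better.

The second is discrepancy, which yields coresets for bounded costs [7]. The hereditary discrepancy of a union of $M$ set systems exceeds the largest individual value by at most $\sqrt M$ times logarithmic factors [8], [9]. When discrepancy bounds give size $\epsilon^{-a}$, this multiplies the size by $M^{a/2}$ and logarithms. Our factor $M^{1-a/2}$ removes the logarithms at $a=1$ and is polynomially smaller for $1<a<2$. It also starts from weighted coresets, a weaker hypothesis than low-discrepancy colorings.

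The proof draws on several known ideas. Partial coloring is due to Beck [10] and is combined with chaining in [11], [12]. Shattering by a convex hull appears as an obstruction to low discrepancy in [12]. Repeated reweighting by partial colorings is used in [13], and the convex program with a random objective is that of Eldan and Singh [14]. Lemma III.3 is a discrete relative of the link between entropy and small-ball probabilities found by Kuelbs and Li [15]. We use two entropy theorems [16], [17] as black boxes.

### B. Summary of Contributions

1. We bound the size of a joint coreset using only the individual size guarantees and the joint sensitivity (Theorem III.1). The bound is independent of the size and dimension of the dataset.
2. For the costs considered in [1], we express the bound through the $k$-median cost of the data (Corollary III.1).
3. We construct the coreset through an expected logarithmic number of convex programs (Algorithm 1).
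4. We prove matching lower bounds, including the squared logarithm at $a=2$ (Theorem IV.1).

**Roadmap.** Section II fixes the model and tools. Section III proves the upper bound, Section IV proves the lower bounds, and Section V concludes. The lemmas are proved in Appendix A.

## II. Background

### A. Coresets and Learning Problems

A *problem* on a sample space $\Omega$ is a family $F$ of functions $f:\Omega\to[0,\infty)$, with one function $f=\mathrm{cost}(\cdot,x)$ for each model $x$. A *dataset* is a finite set $P\subseteq\Omega$ with weights $w_p>0$. We consider sum costs, written $w(f)=\sum_p w_pf(p)$.

**Definition II.1.** An *$\epsilon$-coreset* of $(P,w)$ for $F$ is a vector $u\in[0,\infty)^P$ with $|u(f)-w(f)|\le\epsilon\,w(f)$ for all $f\in F$. Its size is $|\operatorname{supp}u|$. A *joint* $\epsilon$-coreset for $F_1,\dots,F_M$ is an $\epsilon$-coreset for their union.

**Definition II.2.** For $s\ge1$ and $a>0$, a problem has *type $(s,a)$* if every dataset has a $\delta$-coreset of size at most $s\delta^{-a}$ for every $\delta\in(0,1)$.

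**Definition II.3** ([5]). The *joint sensitivity* of $F_1,\dots,F_M$ on $(P,w)$ is $w(\varphi)$, where
$$\varphi(p)=\sup\{f(p)/w(f): f\in F_1\cup\dots\cup F_M,\ w(f)>0\},\qquad \sup\emptyset=0.$$

For example, costs with values in $[1,2]$ have joint sensitivity at most $2$, whatever $M$ is. Unlike [1], we require coreset points to belong to the dataset. Section IV explains why this is necessary.

Throughout, $C$ and $c$ are positive constants that depend only on $a$ and may change from line to line.

### B. Two Entropy Theorems

A class $L$ of real functions *$t$-shatters* a set $I$ if there are levels $(h_p)_{p\in I}$ such that, for every $I'\subseteq I$, some member of $L$ is at least $h_p+t$ on $I'$ and at most $h_p$ on $I\setminus I'$. Let $\operatorname{fat}(L,t)$ be the largest size of such a set.

**Fact II.1** ([16], Theorem 1.3 and the $L_p$ version stated after it). *Suppose that $\operatorname{fat}(L,\lambda t)\le\frac12\operatorname{fat}(L,t)$ for some $\lambda>1$ and all $t>0$. For every finitely supported probability measure $\nu$, a $t$-separated subset of $L$ in $L_4(\nu)$ has at most $\exp(C_\lambda\operatorname{fat}(L,ct))$ elements, where $c>0$ is absolute.*

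Let $\mathcal N(K,K')$ be the least number of translates of $K'$ that cover $K$.

**Fact II.2** ([17], Theorem 1). *Let $K$ be a symmetric convex body in a Euclidean space with unit ball $B$, and let $K^\circ$ be its polar. For an absolute constant $C$ and all $t>0$,*
$$\ln\mathcal N(B,CtK^\circ)\le C\ln\mathcal N(K,tB).$$

## III. Joint Coreset Construction

### A. Motivating Example

Let $z_1,\dots,z_M:\Omega\to[0,1]$ be arbitrary features. Let $F_i$ consist of the costs $\psi\circ z_i$, where $\psi:[0,1]\to[1,2]$ is 1-Lipschitz. Merging points whose values of $z_i$ fall in the same interval of length $\epsilon$ shows that $F_i$ has type $(2,1)$.

Separate coresets thus use $O(M/\epsilon)$ points. Merging only points that are close in every feature can leave about $\epsilon^{-M}$ points, and sampling needs order $\epsilon^{-2}$. Theorem III.1 gives one coreset of size $O(\sqrt M/\epsilon)$ for $\epsilon\le1/M$. It uses nothing about these problems beyond their type and the range of their costs.

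### B. From Separate Coresets to a Joint Coreset

Let $F_i$ have type $(s_i,a)$, where $s_1\ge\dots\ge s_M\ge1$. Define
$$
\Lambda=\begin{cases}
T^{a/2}\big(\sum_i s_i^{\,q}\big)^{1/q},\quad q=\frac{2}{2-a}, & a<2,\\[2pt]
T\max_i s_i\ln^2(2+i/T), & a=2,\\[2pt]
T s_1, & a>2.
\end{cases}\tag{1}
$$

*Sketch of analysis:*

1. Small coresets force the logarithms of the costs to have small metric entropy (Lemma III.1).
2. Passing back to the costs loses a factor $\sqrt T$ in $L_2$ and only a constant in $L_1$ (Lemma III.2).
3. The effect of a random reweighting on one problem therefore has a short approximate description (Lemma III.3).
4. If the descriptions for all problems together are much shorter than the number of points, a constant fraction of the points can be removed (Lemma III.4).

Dividing the available description length among the problems produces (1).

*Complete analysis:* Let $J$ be a set of $n$ points with uniform probability measure $\mu$. On $\mathbb R^J$, the norms $\|\cdot\|_r$ and the inner product $\langle\cdot,\cdot\rangle$ are taken with respect to $\mu$.

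In the first three lemmas, $T\ge1$ and $G\subseteq[0,T]^J$ is a compact convex set that contains $0$. We assume that $G$ has type $(s,a)$ and that $\|g\|_1\le1$ for all $g\in G$. Put
$$t_k=(s/k)^{1/a},\qquad \|x\|_G=\sup_{g\in G}|\langle x,g\rangle|.$$

**Lemma III.1.** *For every probability measure $\nu$ on $J$ and every $0<t\le1/T$, there is a partition of $G$ into at most $\exp(Cst^{-a})$ parts such that any $g,g'$ in one part satisfy*
$$\|\ln(1+g)-\ln(1+g')\|_{L_4(\nu)}\le t.$$

**Lemma III.2.** *For every real $k\ge sT^a$, there is a map $\pi_k:G\to G$ with at most $e^{Ck}$ values such that*
$$\|g-\pi_kg\|_1\le12t_k,\qquad \|g-\pi_kg\|_2\le12\sqrt T\,t_k\qquad(g\in G).$$

**Lemma III.3.** *Let $k\ge sT^a$. Let $\mathcal L$ consist of $k$ and those of $2k,4k,\dots$ that are at most $n/T$. All but an $e^{-k}$ fraction of $\{\pm1\}^J$ can be covered by at most $e^{Ck}$ sets of $\|\cdot\|_G$-diameter at most $CE(k)$, where*
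$$E(k)=\sum_{l\in\mathcal L}\sqrt{Tl/n}\,\big(s/l\big)^{1/a}.\tag{2}$$

**Lemma III.4.** *Let $c_0=10^{-4}$, let $n$ exceed a suitable absolute constant, and let $\|\cdot\|$ be a seminorm on $\mathbb R^J$. Suppose that at least half of $\{\pm1\}^J$ is covered by at most $e^{c_0n}$ sets of diameter at most $\delta$. Then, for at least half of the vectors $\sigma\in\{\pm1\}^J$, every maximizer of $\langle\sigma,x\rangle$ over*
$$\{x\in[-1,1]^J:\|x\|\le5\delta\}$$
*has more than $c_0n$ coordinates equal to $\pm1$.*

These lemmas give the upper bound.

**Theorem III.1.** *Let $2\le T\le M$ and $0<\epsilon\le1/M$, and let $F_i$ have type $(s_i,a)$ for $i=1,\dots,M$. Every dataset with joint sensitivity at most $T$ has a joint $\epsilon$-coreset of size at most $C\Lambda\epsilon^{-a}$.*

*Proof.* Let $H_i\subseteq\mathbb R^P$ be the closed convex hull of $0$ and the functions $f/w(f)$ with $f\in F_i$ and $w(f)>0$. Append the class
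$$H_{M+1}=\{\lambda\varphi/T:0\le\lambda\le1\}.$$
It has exact one-point coresets, so we set $s_{M+1}=1$. This changes $\Lambda$ by at most a constant factor.

The coreset inequalities survive nonnegative combinations and limits, so $H_i$ has type $(s_i,a)$. Every $f\in H_i$ satisfies $f\le\varphi$ and $w(f)\le1$. It suffices to find a sparse $v\ge0$ with
$$|v(f)-w(f)|\le\epsilon\qquad\text{for all }f\in H_1\cup\dots\cup H_{M+1}.\tag{3}$$

We start from $v=w$ and proceed in rounds. Suppose that $v$ satisfies (3) and has $m>C_1\Lambda\epsilon^{-a}$ points, where $C_1$ will be chosen last.

*Normalization.* Let $J$ contain the $n=\lceil m/2\rceil$ support points with the smallest values of $v_p\varphi(p)$. By (3), $v(\varphi)\le2T$, so $v_p\varphi(p)\le2T/n$ on $J$. Also $v(f)\le2$ on each $H_i$. Multiplying costs by fixed positive pointwise factors preserves type, since the factors can be absorbed into the weights. Hence
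$$G_i=\{(nv_pf(p)/2)_{p\in J}:f\in H_i\}$$
meets the assumptions of Lemmas III.1–III.3.

*Allocation.* Put $k_i=s_iT^a+2\ln(2i)+c_1n\theta_i$, where
$$\theta_i=\frac{s_i^{\,q}}{\sum_js_j^{\,q}}\ \ (a<2),\qquad \theta_i=\frac{T}{(T+i)^2}\ \ (a=2),\qquad \theta_i=0\ \ (a>2).$$
In every case $\sum_i\theta_i\le1$ and $\sum_ie^{-k_i}\le\frac12$. Moreover,
$$\sum_i\big(s_iT^a+2\ln(2i)\big)\le C\Lambda M^a.\tag{4}$$
For $a<2$, this follows from Hölder's inequality, $T\le M$ and $\Lambda\ge M^{1-a/2}$. For $a\ge2$, it follows from $\Lambda\ge cTs_1$ and $MT^{a-1}\le M^a$.

Apply Lemma III.3 to each $G_i$ with parameter $k_i$, and intersect the covers. At least half of the cube is then covered by at most $\exp(C\sum_ik_i)$ sets. Since $n\ge C_1\Lambda M^a/2$, (4) makes this number at most $e^{c_0n}$ when $c_1$ is small and $C_1$ is large.

*Error of one round.* Let $E_i$ be the sum (2) for $G_i$ and $k_i$.

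- If $a<2$, its terms decrease geometrically. Using $k_i\ge c_1n\theta_i$ and $\frac1a-\frac12=\frac1{aq}$, we get
$$E_i\le C\sqrt{T/n}\;s_i^{1/a}(n\theta_i)^{-1/(aq)}\le C(\Lambda/n)^{1/a}.$$
- If $a=2$, its terms are equal, and $n/(Tk_i)\le(1+i/T)^2/c_1$. Thus
$$E_i\le C\sqrt{Ts_i/n}\,\ln(2+i/T)\le C(\Lambda/n)^{1/2}.$$
- If $a>2$, its terms increase geometrically, and $k_i\le Cs_1M^a\le n/T$ for large $C_1$. Thus
$$E_i\le C(Ts_i/n)^{1/a}\le C(\Lambda/n)^{1/a}.$$

Apply Lemma III.4 to the seminorm $\max_i\|\cdot\|_{G_i}$. After a change of sign if needed, we obtain $x\in[-1,1]^J$ with more than $c_0n/2$ coordinates equal to $-1$ and
$$\Big|\sum_{p\in J}x_pv_pf(p)\Big|\le C_2(\Lambda/m)^{1/a}\qquad(f\in H_1\cup\dots\cup H_{M+1}).\tag{5}$$
Here $C_2$ does not depend on $C_1$. Replacing $v_p$ by $(1+x_p)v_p$ on $J$ keeps the weights nonnegative and removes at least $c_0m/4$ points.

*Total error.* The successive values of $m$ decrease at least geometrically and all exceed $C_1\Lambda\epsilon^{-a}$. The errors (5) over any number of rounds therefore sum to at most $CC_2C_1^{-1/a}\epsilon$. For large $C_1$ this is at most $\epsilon$, so (3) holds until the process stops. ∎

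For the costs studied in [1], clustering controls $T$ regardless of the number of problems. Let $W=\sum_pw_p$, and let $\operatorname{opt}(P,k)$ be the optimal $k$-median cost.

**Corollary III.1.** *Suppose that every cost function is $\rho$-Lipschitz and at least $1$. For any $k\ge2$, Theorem III.1 applies with $T=k+2\rho\operatorname{opt}(P,k)/W$, provided that this number is at most $M$.*

*Proof.* This is the usual sensitivity computation [5]. Let $p$ lie in an optimal cluster with center $b$, weight $W_b$ and cost $c_b$. Averaging the Lipschitz inequality over the cluster gives
$$f(p)\le w(f)/W_b+\rho\big(\operatorname{dist}(p,b)+c_b/W_b\big).$$
Since $w(f)\ge W$, we have $\varphi(p)\le1/W_b+\rho(\operatorname{dist}(p,b)+c_b/W_b)/W$. Multiply by $w_p$ and sum. ∎

### C. Coreset Construction Algorithm

The proof gives the following procedure.

**Algorithm 1: Joint Coreset Construction**

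1. Set $v\leftarrow w$.
2. While $m=|\operatorname{supp}v|>C_1\Lambda\epsilon^{-a}$:
   - Let $J$ contain the $\lceil m/2\rceil$ support points with the smallest $v_p\varphi(p)$.
   - Draw uniform signs $\sigma$ and maximize $\langle\sigma,x\rangle$ over $x\in[-1,1]^J$ subject to (5). Repeat until more than $c_0|J|$ coordinates equal $\pm1$.
   - Negate $x$ if it has more entries $+1$ than $-1$. Set $v_p\leftarrow(1+x_p)v_p$ on $J$.
3. Return $v$.

The expected number of convex programs is $O(\log|P|)$. They are linear programs when the families $F_i$ are finite. For infinite families we make no claim about the time needed to solve them. The algorithm never computes the separate coresets, whose existence is used only in the analysis.

## IV. Limits of Amortization

Define
$$A(x)=x^{1-a/2}\ \ (a<2),\qquad A(x)=\ln^2(2+x)\ \ (a=2),\qquad A(x)=1\ \ (a>2).$$
When all $s_i$ equal $s$, formula (1) reads $\Lambda=T\,A(M/T)\,s$.

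**Lemma IV.1.** *Let $M\ge1$, $s\ge1$ and $\epsilon\le c/M$. There are $M$ problems of type $(s,a)$ with costs in $[1,2]$, and a dataset on which every joint $\epsilon$-coreset has at least $cA(M)s\epsilon^{-a}$ points.*

**Lemma IV.2.** *Let $a<2$ and $s_1,\dots,s_M\ge1$. For every sufficiently small $\epsilon$, there are problems of types $(s_i,a)$ with costs in $[1,2]$, and a dataset on which every joint $\epsilon$-coreset has at least $c(\sum_is_i^{\,q})^{1/q}\epsilon^{-a}$ points.*

**Theorem IV.1.** *Over all problems and datasets meeting the assumptions of Theorem III.1, the worst-case size of the smallest joint $\epsilon$-coreset is:*

*(i) $\Theta\big(T\,A(M/T)\,s\,\epsilon^{-a}\big)$ when all $s_i=s$, $2\le T\le M$ and $\epsilon\le c/M$;*

*(ii) $\Theta(\Lambda\epsilon^{-a})$ for arbitrary $s_i$, when $T=2$ and $\epsilon$ is sufficiently small in terms of $a,s_1,\dots,s_M$.*

*The implied constants depend only on $a$.*

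*Proof.* The upper bounds are Theorem III.1.

For (i), take $d=\lfloor T/2\rfloor$ disjoint copies of the instance in Lemma IV.1, each with $\lfloor M/d\rfloor\ge M/T$ problems. Extend every cost by zero outside its own copy, which preserves type. Repeat problems if necessary to reach $M$. Each copy contributes at most $2$ to the joint sensitivity. A joint coreset restricts to a joint coreset of each copy, so it has at least $cdA(M/T)s\epsilon^{-a}$ points.

For (ii), use Lemma IV.2 if $a<2$. If $a\ge2$, choose $i$ to maximize $A(i)s_i$. Apply Lemma IV.1 with $i$ problems of type $(s_i,a)$, and let the remaining problems have constant cost $1$. ∎

Taking $T=M$ in (i) shows that, once the joint sensitivity reaches $M$, no saving beyond a constant factor can be guaranteed over the budget $Ms\epsilon^{-a}$ for separate coresets.

*Remark:* No such upper bound exists if the separate coresets may use points outside the dataset. Start with a set $P$ of $m$ points of weight $1/m$. Repeatedly adjoin two new points $b_1(\nu),b_2(\nu)$ for every finitely supported probability measure $\nu$ on the existing points. Let $F_i$ contain all $[1,2]$-valued functions on the resulting space that satisfy $f(b_i(\nu))=\nu(f)$ for all $\nu$. Each $F_i$ has exact one-point coresets.

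Let $u$ be a joint $\epsilon$-coreset of $P$. Compare the constant cost $1$ with the member of $F_1$ that equals $1$ on $P$ and $2$ at all points $b_2(\nu)$. This shows that these points carry weight at most $2\epsilon$, and the same holds for the points $b_1(\nu)$. Suppose that $u$ misses half of $P$, and take a cost equal to $2$ on the missed points and $1$ on the rest of $P$. Then $w(f)\ge3/2$ and $u(f)\le1+5\epsilon$, which is impossible for $\epsilon\le1/20$.

## V. Conclusion

The existence of small separate coresets, together with a bound on joint sensitivity, is enough to amortize communication. Relative to the budget for $M$ separate coresets, one joint coreset saves a factor of order $(M/T)^{a/2}$ for $a<2$ and $M/T$ for $a>2$. At $a=2$ the latter saving is reduced by a squared logarithm. All three rates are optimal in the worst case.

## Appendix A: Proofs

### A.1. Proof of Lemma III.1

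Let $L=\{\ln(1+g):g\in G\}$, and suppose that $L$ $t$-shatters $I$, where $t\le1$. Since $e^t\ge1+t$, there are levels $\ell_p\ge0$ with the following property: for every $I'\subseteq I$, some $g\in G$ is at least $\ell_p+t(1+\ell_p)$ on $I'$ and at most $\ell_p$ on $I\setminus I'$.

The convex set $G|_I$ then contains the box $\prod_{p\in I}[\ell_p,\ \ell_p+t(1+\ell_p)]$. Indeed, for any linear functional, let $I'$ be the set of its positive coefficients. The corresponding $g$ gives a value at least the maximum over the box.

Give $p\in I$ the weight $w_p=1/(1+\ell_p)$, and let $u$ be a $\delta$-coreset with at most $|I|/2$ points. Choose $g,g'\in G$ that both equal $\ell$ on $I$, except that $g'=\ell+t(1+\ell)$ outside $\operatorname{supp}u$. Then $u(g)=u(g')$, so
$$t|I|/2\le w(g')-w(g)\le\delta\big(w(g)+w(g')\big)\le3\delta|I|.$$
This fails for $\delta=t/7$. By the type of $G$, we conclude that $|I|\le2s(7/t)^a$.

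For $1<t\le T$ we have $\operatorname{fat}(L,t)\le\operatorname{fat}(L,1)$, and for $t>T$ we have $\operatorname{fat}(L,t)=0$. Hence, for all $t>0$,
$$\operatorname{fat}(L,t)\le V(t):=2\cdot7^as\big(t^{-a}+(T/t)^{a/2}\big).$$

To meet the regularity condition of Fact II.1, enlarge the class. Let $L'$ contain all functions on $J\sqcup\{1,2,\dots\}$ whose restriction to $J$ lies in $L$ and whose value at each integer $j$ lies in $[0,V^{-1}(j)]$. Then
$$\operatorname{fat}(L',t)=\operatorname{fat}(L,t)+\lfloor V(t)\rfloor,$$
which lies between $\lfloor V(t)\rfloor$ and $2\lfloor V(t)\rfloor$. For $\lambda=4^{2/a}$ we have $V(\lambda t)\le V(t)/4$, so Fact II.1 applies to $L'$.

A maximal $t/2$-separated subset of $L$ in $L_4(\nu)$ therefore has at most $e^{CV(ct)}$ elements. For $t\le1/T$, this is at most $\exp(Cst^{-a})$. Partition $G$ according to the nearest element. ∎

### A.2. Proof of Lemma III.2

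First apply Lemma III.1 with $\nu=\mu$ and $t=1/T$. In each part fix a member $g_0$ and put $h=1+g_0$. Every $g$ in that part satisfies
$$\|g-g_0\|_4\le(1+T)/T\le2.$$
Also $\|h\|_1\le2$ and $\|h\|_2^2\le2(1+T)\le4T$.

Let $\nu$ be the average of the three probability measures
$$\mu,\qquad h\mu/\|h\|_1,\qquad h^2\mu/\|h\|_2^2.$$
Subdivide the part by Lemma III.1 with this $\nu$ and $t=t_k\le1/T$. The total number of subparts is at most $\exp(CsT^a+Ck)\le e^{Ck}$.

Let $g,g'$ lie in one subpart, and put
$$\Delta=\ln(1+g)-\ln(1+g'),\qquad R=|g-g_0|+|g'-g_0|.$$
The mean value theorem gives $|g-g'|\le(h+R)|\Delta|$. Each of the three measures is at most $3\nu$, so $\Delta$ has $L_4$ norm at most $2t_k$ under each. Consequently,
$$\|h\Delta\|_1\le4t_k,\qquad \|h\Delta\|_2\le4\sqrt T\,t_k,$$
$$\|R\Delta\|_1\le\|R\Delta\|_2\le\|R\|_4\|\Delta\|_4\le8t_k.$$
Let $\pi_k$ map each subpart to one of its members. ∎

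### A.3. Proof of Lemma III.3

Let $D=G-G$, a symmetric compact convex set containing $G$. Write each element of $D$ as a fixed difference and apply Lemma III.2 to both terms. This defines maps $\pi_l$ on $D$ with at most $e^{Cl}$ values, $L_1$ error at most $24t_l$ and $L_2$ error at most $24\sqrt T\,t_l$.

Let $B$ be the unit ball of $\|\cdot\|_2$, let $r=\sqrt T\,t_k$, and let $l^*=\max\mathcal L$. Note that $l^*>n/(2T)$. For $g\in D\cap rB$, write
$$g=\pi_kg+\sum_{l\in\mathcal L,\ l<l^*}(\pi_{2l}g-\pi_lg)+(g-\pi_{l^*}g).$$

Assign the first term to level $k$ and the increment $\pi_{2l}g-\pi_lg$ to level $l$. Level $l$ then contains at most $e^{Cl}$ vectors $y$, each with $\|y\|_2\le C\sqrt T\,t_l$. For uniform signs $\sigma$, Hoeffding's inequality and a union bound show that all of them satisfy
$$|\langle\sigma,y\rangle|\le C\sqrt{Tl/n}\,t_l,$$
except with probability $e^{-2l}$. The last term always contributes at most $24t_{l^*}\le C\sqrt{Tl^*/n}\,t_{l^*}$.

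Since $k\ge1$, the failure probabilities sum to at most $e^{-k}$. Outside this event, with $\omega=CE(k)$,
$$\sigma\in\omega(D\cap rB)^\circ=\omega\,\overline{\operatorname{conv}}\big(D^\circ\cup r^{-1}B\big)\subseteq\omega\big(D^\circ+r^{-1}B\big).$$

The body $K=D+rB$ is covered by $e^{Ck}$ translates of $25rB$. By Fact II.2, $r^{-1}B$ is covered by $e^{Ck}$ translates of $CK^\circ\subseteq CD^\circ$. Thus $\omega(D^\circ+r^{-1}B)$ is covered by $e^{Ck}$ translates of $C\omega D^\circ$. Each has $\|\cdot\|_G$-diameter at most $CE(k)$. ∎

### A.4. Proof of Lemma III.4

For $I\subseteq J$ with $|I|\le c_0n$, define
$$\Phi_I(\sigma)=\max\{\langle\sigma,x\rangle:x\in[-1,1]^J,\ \|x\|\le\delta/2,\ x|_I=0\}.$$

Make the covering sets disjoint and split them according to $\sigma|_I$. This gives at most $e^{2c_0n}$ cells. For large $n$, the cells of density at most $e^{-n/8}$ together contain at most a quarter of the cube.

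By Hoeffding's inequality, a Hamming ball of radius $n/4$ has density at most $e^{-n/8}$. So if $\sigma$ lies in a larger cell, that cell contains a $\sigma'$ differing from $\sigma$ in more than $n/4$ coordinates. The vector $(\sigma-\sigma')/2$ shows that $\Phi_I(\sigma)\ge1/4$. Therefore $\Pr(\Phi_I\ge1/4)\ge1/4$.

Changing one sign changes $\Phi_I$ by at most $2/n$. The bounded differences inequality first gives $\mathbb E\Phi_I\ge1/4-2/\sqrt n$, and then $\Pr(\Phi_I\le1/8)\le e^{-n/200}$ for large $n$. There are at most $(e/c_0)^{c_0n}\le e^{n/900}$ sets $I$. Hence, with probability at least $1/2$, we have $\Phi_I(\sigma)>1/8$ for all of them.

Fix such a $\sigma$ and a maximizer $x^*$. Suppose that $I=\{p:|x_p^*|=1\}$ has at most $c_0n$ elements, and let $x$ attain $\Phi_I(\sigma)$. For small $\lambda>0$, the point $(1-\lambda)x^*+10\lambda x$ is feasible. It has a larger objective, because $\langle\sigma,10x\rangle>1\ge\langle\sigma,x^*\rangle$. This is a contradiction. ∎

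### A.5. Proof of Lemma IV.1

In the two remaining proofs, $|x|$ is the unnormalized Euclidean norm.

Let $b=2^r$ be the largest power of two not exceeding $\max(1,M/100)$. There are $\xi_1,\dots,\xi_M\in\{\pm1\}^b$ with
$$\frac1M\sum_i|\xi_i\cdot x|\ge\frac{|x|}2\qquad(x\in\mathbb R^b).\tag{6}$$
This is trivial for $b=1$. Otherwise choose the vectors uniformly at random. For unit $x$, Khintchine's inequality bounds the expectation of the left side below by $1/\sqrt2$. Symmetrization and contraction bound the expected largest downward deviation over unit vectors by $2\sqrt{b/M}\le1/5$. So some choice satisfies (6).

*Construction.* Let $m\ge sb$ be a multiple of $b$, and let $\Omega=\{0,\dots,m-1\}$. Extend each $\xi_i$ periodically to $\Omega$. For $0\le l\le r$, partition $\Omega$ into consecutive *level-$l$ intervals* of length $2^l$, and put
$$d_l=\Big(\frac{s2^l}{2m}\Big)^{1/a},\qquad \kappa_l=\frac{1-2^{-1/a}}2\,d_l.$$
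Then $2\sum_{j\le l}\kappa_j\le d_l\le1$. Let $F_i$ consist of the functions
$$f(p)=\frac32+\xi_i(p)\sum_{l=0}^r\kappa_ly_l(p),$$
where $y_l:\Omega\to[-1,1]$ is constant on each level-$l$ interval. These costs lie in $[1,2]$.

*Type.* Consider any dataset and any $\delta\in(0,1)$. If $\delta\ge d_r$, moving all weight to one data point gives a $\delta$-coreset. Otherwise let $l$ be the least level with $d_l>\delta$. Within each level-$l$ interval, merge the data points having the same sign $\xi_i$ into one of them. This leaves at most $2m/2^l=sd_l^{-a}\le s\delta^{-a}$ points. The relative error is at most $2\sum_{j<l}\kappa_j\le\delta$.

*Joint error.* Give every point weight $1/m$. Let $u$ have at most $m/2$ points and put $\nu=u-w$, so that $\sum_p|\nu_p|\ge1/2$. Choosing the signs of the $y_l$ gives
$$\sup_{f\in F_i}|\nu(f)|\ge\sum_l\kappa_l\sum_Q\Big|\sum_{p\in Q}\xi_i(p)\nu_p\Big|,$$
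where $Q$ ranges over the level-$l$ intervals. Each $Q$ lies within one period. By (6) and Cauchy–Schwarz, the average of the right side over $i$ is at least
$$\frac14\sum_{l=0}^r\kappa_l2^{-l/2}\ \ge\ c\Big(\frac sm\Big)^{1/a}\sum_{l=0}^r2^{l(1/a-1/2)}\ \ge\ c\Big(\frac{A(M)s}m\Big)^{1/a}.$$

Since $w(f)\le2$, the vector $u$ is not a joint $\epsilon$-coreset when $m<m^*:=c'A(M)s\epsilon^{-a}$, for a suitable $c'=c'(a)>0$. As $A(M)M^a\ge M$, the condition $\epsilon\le c/M$ with $c$ small gives $m^*\ge2sb$. Take $m$ to be the largest multiple of $b$ below $m^*$. Then $m\ge m^*/2\ge sb$, and every joint $\epsilon$-coreset has more than $m^*/4$ points. ∎

### A.6. Proof of Lemma IV.2

Put $S=(\sum_is_i^{\,q})^{1/q}$. Let $\Omega=\{0,1\}^r$ and $m=2^r$. For large $m$, the $m$ Walsh characters can be partitioned into sets $X_1,\dots,X_M$ of sizes $1\le D_i\le2m(s_i/S)^q$. Define
$$\kappa=\Big(\frac{S}{4m^{1/q}}\Big)^{1/a},\qquad F_i=\Big\{\frac32+\frac{\kappa}{\sqrt{D_i}}\sum_{\chi\in X_i}y_\chi\chi:\ |y|\le1\Big\}.$$
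For large $m$ we have $\kappa\le1/2$, so the costs lie in $[1,2]$.

*Type.* To obtain a $\delta$-coreset for $F_i$, it suffices to preserve the total weight and to approximate the mean of the unit vectors $D_i^{-1/2}(\chi(p))_{\chi\in X_i}$ within $\delta/\kappa$. Some sample of $\lceil\kappa^2/\delta^2\rceil$ points does this, by the variance bound. Carathéodory's theorem does it exactly with $D_i+1$ points.

If $\delta\ge\kappa$, one point therefore suffices. Otherwise, since $a/2+1/q=1$, the size needed is at most
$$2\min(\kappa^2/\delta^2,\ D_i)\le2(\kappa/\delta)^aD_i^{1/q}\le s_i\delta^{-a}.$$

*Joint error.* Give every point weight $1/m$, let $u$ have at most $m/2$ points, and put $\nu=u-w$. Parseval's identity gives
$$\sum_\chi\nu(\chi)^2=m|\nu|^2\ge\frac12.$$
Hence some $i$ has $\sum_{\chi\in X_i}\nu(\chi)^2\ge D_i/(2m)$. For this problem,
$$\sup_{f\in F_i}|\nu(f)|\ge\frac{\kappa}{\sqrt{2m}}=\frac1{\sqrt2}\Big(\frac S{4m}\Big)^{1/a}.$$
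Since $w(f)\le2$, choosing $m$ to be the largest power of two below $cS\epsilon^{-a}$ proves the lemma. ∎

## References

[1] H. Lu, M.-J. Li, T. He, S. Wang, V. Narayanan, and K. S. Chan, "Robust coreset construction for distributed machine learning," *IEEE J. Sel. Areas Commun.*, 2020; arXiv:1904.05961.

[2] O. Bachem, M. Lucic, and S. Lattanzi, "One-shot coresets: The case of k-clustering," *AISTATS*, 2018.

[3] V. Braverman, S. H.-C. Jiang, R. Krauthgamer, and X. Wu, "Coresets for ordered weighted clustering," *ICML*, 2019.

[4] L. Huang, J. Li, P. Lu, and X. Wu, "Coresets for constrained clustering: General assignment constraints and improved size bounds," arXiv:2301.08460.

[5] M. Langberg and L. J. Schulman, "Universal ε-approximators for integrals," *SODA*, 2010.

[6] D. Feldman and M. Langberg, "A unified framework for approximating and clustering data," *STOC*, 2011.

[7] Z. Karnin and E. Liberty, "Discrepancy, coresets, and sketches in machine learning," *COLT*, 2019.

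[8] J. Matoušek, "The determinant bound for discrepancy is almost tight," *Proc. Amer. Math. Soc.*, vol. 141, 2013.

[9] J. Matoušek, A. Nikolov, and K. Talwar, "Factorization norms and hereditary discrepancy," *Int. Math. Res. Not.*, 2020.

[10] J. Beck, "Roth's estimate of the discrepancy of integer sequences is nearly sharp," *Combinatorica*, vol. 1, 1981.

[11] J. Matoušek, "Tight upper bounds for the discrepancy of half-spaces," *Discrete Comput. Geom.*, vol. 13, 1995.

[12] S. Mendelson, "Discrepancy, chaining and subgaussian processes," *Ann. Probab.*, vol. 39, 2011.

[13] V. Reis and T. Rothvoss, "Linear size sparsifier and the geometry of the operator norm ball," *SODA*, 2020.

[14] R. Eldan and M. Singh, "Efficient algorithms for discrepancy minimization in convex sets," *Random Structures Algorithms*, vol. 53, 2018.

[15] J. Kuelbs and W. V. Li, "Metric entropy and the small ball problem for Gaussian measures," *J. Funct. Anal.*, vol. 116, 1993.

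[16] M. Rudelson and R. Vershynin, "Combinatorics of random processes and sections of convex bodies," *Ann. of Math.*, vol. 164, 2006; arXiv:math/0404192.

[17] S. Artstein, V. Milman, and S. J. Szarek, "Duality of metric entropy," *Ann. of Math.*, vol. 159, 2004; arXiv:math/0407236.
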